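\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Var}{\mathrm{Var}}

\title{Sharp Network Conditions for Structure Learning\\ from Temporal Data on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal graphs are often learned from units that influence one another through a network. For nonlinear models of this kind, Chen and Yi identify the parents of a leaf by a drop in score variance, and obtain consistency on networks with $n$ units and $O(n)$ edges. We determine what the network must satisfy. For bounded smooth link functions, we give an explicit condition that is necessary and sufficient for consistent recovery of the intra-snapshot and inter-snapshot graphs. It applies to every sequence of time-varying networks, every lag order and every horizon. For links with bounded derivatives and a fixed horizon, the sharp edge budget is $o(n\sqrt{\log n})$. It rises to $o(n^{1+1/(2k)})$, again sharp, for links that are nondegenerate of order $k\ge2$. For such links the intra-snapshot graph is recoverable on every network. All positive results are attained by an explicit leaf-removal algorithm, Score-based Parent identification on Arbitrary Networks, or SPAN.
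\end{abstract}

\section{Introduction}

Causal discovery seeks the directed acyclic graph (DAG) behind a set of observed variables. In nonlinear additive Gaussian noise models, this graph can be read from the score, the gradient of the log-density, by removing one leaf at a time \citep{rolland}. \citet[Theorem~1]{chenyi} showed, for independent units, that the parents of a leaf are the nodes whose score loses variance when the leaf is deleted. They applied this rule to temporal data in which each unit responds to aggregates of its neighbours' past values. Their consistency theorem for the resulting PICK algorithm (their Theorem~2) concerns one lag, identically distributed units, and networks with $O(n)$ edges.

Sparsity is used there to compare the units with independent copies. We find that dependence between units can be controlled on every network, and that the real obstacle is a different one. Averaging over many neighbours confines the lagged inputs to a small region. An edge that acts only outside this region is seen only when some aggregate makes a large deviation. An edge that acts everywhere can be seen from small fluctuations, provided that they are separated from the unknown nonlinear effects of the other variables. These two mechanisms give two different thresholds.

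Our contributions are the following.
\begin{enumerate}
\item We extend the score variance rule to an exact identity on every network (Theorem~\ref{thm:var}).
\item For bounded links we replace sparsity by a necessary and sufficient condition for consistency (Theorem~\ref{thm:main}). It requires no stationarity, mixing, or common law of the units.
\item For nondegenerate links we recover the intra-snapshot graph on every network, and both graphs on networks with polynomially growing degrees, with matching lower bounds (Theorem~\ref{thm:k}). For the sine links in the experiments of \citet{chenyi}, $o(n^{5/4})$ edges always suffice, and $o(n^{3/2})$ edges suffice on regular networks (Corollary~\ref{cor}).
\end{enumerate}

\section{Related works}

The leaf criterion of \citet{rolland} was extended to edge selection by \citet{das}, and to linear and latent-variable models by \citet{ada}. \citet{zhu} study its sample complexity. \citet{kang} characterize parent sets by local Fisher information and prove high-dimensional consistency under an ordering margin. These works concern independent observations.

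The network model was used for linear structure learning by \citet{fan}. To our knowledge, the theorem of \citet{chenyi} is the only published recovery guarantee for its nonparametric version. \citet{armillotta} treat inference in parametric nonlinear network autoregressions.

The loss of information through averaging is known for linear peer effects. \citet{hayes} show that neighbourhood averages become uniformly constant when degrees grow fast enough relative to $\log n$. They also bound estimation errors from below through the Frobenius norm of the averaging matrix; see also \citet{wang}. Our lower bounds rest on the same phenomenon, and our quantity $\sum_i v_i^k$ is the squared Frobenius norm when $k=1$. We add exact thresholds for unknown nonlinear links, and estimators that reach them.

Our test for lagged parents solves an empirical Stein identity, as do \citet{liturner}. Choosing the solution of least norm and analysing it by convex duality is an idea from minimax linear estimation \citep{donoho}.

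\section{Preliminaries and Problem Setup}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for Euclidean and Frobenius norms. The number of features $d$ and the lag order $p\ge1$ are fixed, and $\bar d=d(p+1)$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability tending to one. Constants $c,C>0$ may depend on the model and other fixed parameters, but not on $n$, the horizon or the networks.

\paragraph{Problem Setup}
At time $t$, the rows $X_i^{(t)}$ of $X^{(t)}\in\R^{n\times d}$ hold the features of the units, and $A^{(t)}$ is the adjacency matrix of a deterministic undirected simple graph. Let $D^{(t)}$ be diagonal, with $D_i^{(t)}$ equal to one plus the degree of $i$. Put
\begin{gather*}
\hat A^{(t)}=(D^{(t)})^{-1/2}(A^{(t)}+I)(D^{(t)})^{-1/2},\qquad \hat X^{(t)}=\hat A^{(t)}X^{(t)},\\
U_{i,t}=(\hat X_i^{(t-1)},\dots,\hat X_i^{(t-p)}),\qquad Z_{i,t}=(X_i^{(t)},U_{i,t})\in\R^{\bar d}.
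\end{gather*}
The matrix $\hat A^{(t)}$ is symmetric and similar to a stochastic matrix, so $\|\hat A^{(t)}\|_{\rm op}\le1$. The model of \citet{chenyi} is
\begin{equation}\label{eq:model}
X_{i,j}^{(t)}=f_j(Z_{i,t})+\sigma_jz_{i,j}^{(t)},\qquad t\ge1,
\end{equation}
with independent standard Gaussian noises, unknown links $f_j(x,u)$ and unknown $\sigma_j>0$. The parents of $j$ are the coordinates on which $f_j$ depends. Those in $x$ form the intra-snapshot DAG $W$, and those in $u$ form the inter-snapshot graph $P$.

The initial snapshots $X^{(1-p)},\dots,X^{(0)}$ are independent of the noise and satisfy $\E|X^{(t)}|^2=O(n)$. Let $\F_t$ be the history up to time $t$. We observe the networks and $X^{(1)},\dots,X^{(T)}$, where $T>p$ may depend on $n$. A \emph{record} is a pair $(i,t)$ with $p<t\le T$.

\begin{assumption}\label{a1}
(i) The links are smooth, and each of their derivatives of positive order is bounded. (ii) If $j$ is an intra-snapshot parent of $l$, then $\partial_j^2f_l\not\equiv0$.
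\end{assumption}

\begin{assumption}[Nondegeneracy of order $k$]\label{a2}
For every $u$ and $l$: (i) each intra-snapshot parent $j$ of $l$ has $\partial_j^2f_l(x,u)\ne0$ for some $x$; (ii) each inter-snapshot parent $a$ of $l$ has $\partial_a^\nu f_l(x,u)\ne0$ for some $x$ and some $\nu\in[k]$.
\end{assumption}

Let $\M$ be the class of models satisfying Assumption~\ref{a1}, and $\M_k$ the subclass also satisfying Assumption~\ref{a2}. A superscript ${\rm b}$ restricts a class to bounded links. Sums of sines of the parents belong to $\M_2^{\rm b}$. Given a sequence of networks, a class is \emph{recoverable} if a single estimator returns $(W,P)$ w.h.p., for every model in the class and all initial snapshots as above.

The networks enter our conditions through
\[
v_i^{(t)}=\sum_{i'}(\hat A_{ii'}^{(t)})^2,\qquad r_i^{(t)}=\sum_{i'}\hat A_{ii'}^{(t)},\qquad
\kappa_{i,t}=\sum_{s=1}^p\frac{1+(r_i^{(t-s)})^2}{v_i^{(t-s)}} .
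\]
Note that $(D_i^{(t)})^{-2}\le v_i^{(t)}\le1$. The number $\kappa_{i,t}$ is an effective degree: it equals $2p\Delta$ if all $D_i^{(t)}=\Delta$. Sort its values over all records as $\kappa_{(1)}\le\kappa_{(2)}\le\cdots$, and define
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{1\le N\le n(T-p)}\frac{\log N}{\kappa_{(N)}} .
\end{equation}
Finally, $\bar v$ is the $\lceil n/2\rceil$-th largest of the numbers $\min_{t\in[p]}v_i^{(t)}$, $i\in[n]$.

\section{The SPAN Algorithm}

\subsection{Illustration of the main idea at the population level}

Fix $t>p$ and a leaf $l$ of $W$. Let the coordinate $a$ be feature $j$ at lag $s\in\{0,\dots,p\}$, with $(j,s)\neq(l,0)$. Let $\mathsf s_{i,a}$ be the score of the whole array $(X^{(t-p)},\dots,X^{(t)})$ with respect to the entry $X_{i,j}^{(t-s)}$. Let $\mathsf s_{i,a}^{\setminus l}$ be the same score after column $l$ of $X^{(t)}$ is deleted.

\begin{theorem}\label{thm:var}
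For every model in $\M$, all networks and every unit $i$,
\[
\Var(\mathsf s_{i,a})-\Var(\mathsf s_{i,a}^{\setminus l})=\sigma_l^{-2}\sum_{i'}(\hat A^{(t-s)}_{i'i})^2\,\E\big(\partial_af_l(Z_{i',t})\big)^2,
\]
where the matrix is read as the identity if $s=0$. The difference is positive if and only if $a$ is a parent of $l$.
\end{theorem}

After summing over $i$, unit $i'$ carries the weight $v_{i'}^{(t-s)}$ in the signal of a lagged edge. To estimate this signal we work conditionally on the aggregates. Call $S\subseteq[d]$ \emph{ancestral} if it contains the intra-snapshot parents of its elements. Given $\F_{t-1}$, the vectors $X_{i,S}^{(t)}$ are then independent with densities $\mathsf q_S(\cdot\mid U_{i,t})$, where
\[
L_S(x,u):=\log\mathsf q_S(x\mid u)=\text{const}-\sum_{j\in S}\frac{(x_j-f_j(x,u))^2}{2\sigma_j^2}.
\]
We use finite-difference versions of the conditional score and its derivative:
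\begin{align*}
G_j(x,u)&=L_S(x+e_j,u)-L_S(x,u),\\
H_j(x,u;y)&=L_S(x+ye_j,u)-2L_S(x,u)+L_S(x-ye_j,u).
\end{align*}
The next lemma is a discrete form of the criterion of \citet{rolland}.

\begin{lemma}\label{lem:leaf}
Let $S$ be ancestral.

(i) If $l$ is a leaf of $S$, then $H_l=-y^2/\sigma_l^2$ and $G_l=(f_l-x_l-1/2)/\sigma_l^2$.

(ii) Let $l$ be the last child of $j$ in $S$ in a topological order. If $\partial_j^2f_l(\cdot,u)\not\equiv0$, then $H_j(x,u;y)\ne H_j(x',u;y)$ for some dyadic rational $x,x',y$.
\end{lemma}

It remains to understand which values of $u$ the data visit. The following lemma shows that, on any network, an aggregate behaves like a Gaussian vector of variance $v_i^{(t-s)}$.

\begin{lemma}\label{lem:dens}
Take a model in $\M$ and $t>p$, and condition on $\F_{t-p-1}$. Let $c_{i,t,s}$ be the conditional mean of $\hat X_i^{(t-s)}$.

(i) As functions of the noises at times $t-p,\dots,t$, the array $(Z_{i,t})_{i\in[n]}$ is $C$-Lipschitz and $\hat X_i^{(t-s)}$ is $C(v_i^{(t-s)})^{1/2}$-Lipschitz.

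(ii) The density of $Z_{i,t}$ is at most $C\prod_{s=1}^p(v_i^{(t-s)})^{-d/2}$.

(iii) The density of $U_{i,t}$ at $(u_1,\dots,u_p)$ is at least $c\exp\{-C\sum_{s=1}^p|u_s-c_{i,t,s}|^2/v_i^{(t-s)}\}$.
\end{lemma}

\subsection{The algorithm}

Algorithm~\ref{alg1} takes a set $I$ of $N$ records, chosen from the networks alone. Let $h$ be the largest integer power of two not exceeding $N^{-1/(10\bar d)}$, and let $R=\lceil\log\log N\rceil$ and $M=\lceil\sqrt N\rceil$. A \emph{grid point} has all coordinates in $h\mathbb Z\cap[-R,R]$. Its \emph{cell} is the half-open cube of side $h$ with that lower corner. A grid point $u$ is \emph{rich} if its cell contains $U_{i,t}$ for at least $M$ records of $I$. The algorithm evaluates $\hat L_S$ only at grid points $(x,u)$ with $u$ rich.

\begin{algorithm}[ht]
\caption{SPAN}\label{alg1}
\begin{algorithmic}[1]
\STATE For each rich $u$, retain the first $M$ records in its cell, ordered by time and then by unit. Set $S\gets[d]$.
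\WHILE{$S\ne\emptyset$}
\STATE Let $M_{x,u}$ count the records retained for $u$ with $X_{i,S}^{(t)}$ in the cell of $x$.
\STATE Set $\hat L_S(x,u)=\log\{(1+M_{x,u})/(Mh^{|S|})\}$, and form $\hat G_j,\hat H_j$ from $\hat L_S$.
\STATE $l\gets\arg\min_{j\in S}\max_{x,x',u,y}|\hat H_j(x,u;y)-\hat H_j(x',u;y)|$.
\STATE Declare a coordinate $a\ne x_l$ a parent of $l$ if $\hat G_l$ differs by more than $1/\log N$ at two points that differ only in $a$.
\STATE $S\gets S\setminus\{l\}$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Testing Lagged Edges on Dense Networks}
When degrees are large, the aggregates may fluctuate on a scale much finer than $h$. We then keep the order and the estimate of $W$ from SPAN, and select lagged parents by SPAN-$k$ (Algorithm~\ref{alg2} in Appendix~\ref{app:alg}). It finds weights that satisfy Stein's identity exactly on piecewise polynomials, and uses them to estimate averages of $\partial_a^\nu f_l$.

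\paragraph{Convergence of SPAN}
Our main result characterizes the networks on which recovery is possible.

\begin{theorem}\label{thm:main}
Consider any sequence of networks and horizons.

(a) The class $\M^{\rm b}$ is recoverable if and only if $\Lambda\to\infty$. In that case SPAN is consistent when run on the $N$ records of smallest $\kappa$, where $N$ attains the maximum in \eqref{eq:Lambda}. Otherwise, for every $\alpha>0$, two models in $\M^{\rm b}$ with different graphs have data laws within total variation distance $\alpha$ along a subsequence.

(b) If $\bar v\log n\to\infty$, then SPAN, run on the $n$ records of time $p+1$, is consistent on all of $\M$.
\end{theorem}

Nondegeneracy permits much denser networks.

\begin{theorem}\label{thm:k}
Fix an integer $k\ge1$.

(a) For every model in $\M_k$ and every sequence of networks, SPAN run on the records of time $p+1$ returns $W$ and a topological order w.h.p.

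(b) The class $\M_k$ is recoverable, by SPAN-$k$, if $n\bar v^k\to\infty$ and $\bar v\ge n^{-\beta}$ for a fixed $\beta<1$ and all large $n$. The second condition follows from the first when $k\ge2$.

(c) Let $T$ be fixed and the network constant in time, and put $\Gamma_k(\rho)=\sum_{i:\,r_i\le\rho}v_i^k$. If $k\ge2$ and $\Gamma_k(\rho)\to\infty$ for some $\rho$, then $\M_k^{\rm b}$ is recoverable by SPAN-$k$. If $d\ge3$ and, along some subsequence, $\Gamma_k(\rho)$ is bounded for each $\rho$, then $\M_k^{\rm b}$ is not recoverable.
\end{theorem}

Every sequence of networks has a subsequence of one of the two types in (c), so for $k\ge2$ and $d\ge3$ this part is a dichotomy.

\citet{chenyi} do not state a growth condition such as Assumption~\ref{a1}(i). In their one-lag setting, the budget $O(n)$ can also be exceeded for links of any polynomial growth. The moment condition below holds when the units share a fixed law of finite variance.

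\begin{proposition}\label{prop:poly}
Let $p=1$ and $\E|X^{(1)}|^2=O(n)$. In place of Assumption~\ref{a1}(i), suppose that the links are smooth with polynomially bounded gradients, and that $|f_j(\zeta)|\le C(1+|\zeta|)^\theta$ for some $\theta\ge1$. If $A^{(1)}$ has $o(n(\log n)^{1/(2\theta)})$ edges, then SPAN run on the records of time $2$ is consistent.
\end{proposition}

\paragraph{Algorithmic complexity}
For fixed $d,p,k,\beta$, SPAN makes polynomially many comparisons of counts, and SPAN-$k$ solves polylogarithmically many convex quadratic programs of polynomial size. The constants grow at least exponentially in $d$.

\paragraph{Identifiability Discussion}
By Theorem~\ref{thm:var} and Lemma~\ref{lem:leaf}, the law of the data determines $(W,P)$ on every network. The negative results say that one trajectory from this law can fail to reveal the graph, however many units it contains. They apply to all estimators, including PICK.

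\section{Examples}

\begin{corollary}\label{cor}
Fix $T$ and $d\ge3$. Each condition in the table is necessary and sufficient. The middle column concerns recoverability on all network sequences with at most $E_n$ edges per snapshot. The last concerns any sequence of time-constant networks with $D_i=\Theta(\Delta_n)$ uniformly in $i$.
\begin{center}
\begin{tabular}{lll}
\toprule
Class & Edge budget & Comparable degrees\\
\midrule
$\M$ or $\M^{\rm b}$ & $E_n=o(n\sqrt{\log n})$ & $\Delta_n=o(\log n)$\\
$\M_k$ or $\M_k^{\rm b}$, $k\ge2$ & $E_n=o(n^{1+1/(2k)})$ & $\Delta_n=o(n^{1/k})$\\
\bottomrule
\end{tabular}
\end{center}
For $k=1$ the conditions in the last row remain necessary, and $E_n=O(n^{3/2-\delta})$ or $\Delta_n=O(n^{1-\delta})$, respectively, is sufficient for any $\delta>0$.
\end{corollary}

The hardest networks for a given edge budget are complete bipartite graphs with a few hubs. Particular networks can be far denser. If a diverging number of units have bounded degree at all times, then $\Lambda\to\infty$ whatever the rest of the network looks like. Long horizons also help: with comparable degrees, the condition of Theorem~\ref{thm:main}(a) reads $\Delta_n=o(\log(nT))$.

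\section{Conclusion}

We replaced the sparsity assumption for structure learning on networks by conditions that are necessary and sufficient, and derived sharp edge and degree thresholds. The guarantees are pointwise in the model, with $d$ fixed. They are proved for SPAN rather than for the kernel implementation of PICK, and we have not evaluated SPAN empirically. For order $k=1$ we determine the exponents of the thresholds, but not the behaviour at the boundary.

\appendix

\section{Deferred algorithm}\label{app:alg}

SPAN-$k$ uses the records of time $p+1$, for which we write $Z_i$ and $U_i$. Its inputs are the order found by SPAN, a number $\beta\in[1/2,1)$, and disjoint groups of units $I_b$ of sizes $N_b$. The groups depend only on the networks and are specified in Appendix~\ref{app:k}. Let $\underline v_b=\min\{v_i^{(t)}:i\in I_b,\ t\in[p]\}$, and set
\begin{gather*}
\epsilon=\frac{1-\beta}{4k\bar d},\qquad m=\lceil1/\epsilon\rceil,\qquad h_b=N_b^{-\epsilon},\qquad \ell_b=\min\{h_b,\underline v_b^{1/2}\},\\
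\gamma=\sum_bN_b\ell_b^{2k},\qquad \lambda=\log\min\{\gamma,\min_bN_b\}.
\end{gather*}
Let $\mathcal P_b$ consist of the functions that equal a polynomial of degree at most $m$ on each half-open cell of the lattice of spacing $h_b$. Their derivatives are taken cell by cell.

\begin{algorithm}[ht]
\caption{SPAN-$k$: testing whether the lagged coordinate $a$ is a parent of $l$}\label{alg2}
\begin{algorithmic}[1]
\STATE Let $V_i$ consist of $U_i$ and the entries of $X_i^{(p+1)}$ that precede $l$ in the estimated topological order.
\FORALL{$\nu\in[k]$ and dyadic cubes $Q\subseteq[-\lambda,\lambda]^{\dim V_i}$ with side in $[1/\lambda,1]$}
\STATE Put $J_b=\{i\in I_b:V_i\in Q\}$. Over vectors $w$ and probability vectors $\pi$ on $\bigcup_bJ_b$, minimize $|w|$ subject to
\begin{equation}\label{eq:stein}
\sum_{i\in J_b}w_i\,g(V_i)=\sum_{i\in J_b}\pi_i\,\partial_a^\nu g(V_i)\qquad\text{for all $b$ and all }g\in\mathcal P_b .
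\end{equation}
\STATE Declare the edge if the program is feasible, $|w|\le\lambda^{-2}$ and $|\sum_iw_iX_{i,l}^{(p+1)}|>1/\lambda$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proofs and theoretical analysis}

We use three known results.
\begin{itemize}
\item If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Var F\le L^2$ and $\mathbb P(|F-\E F|>y)\le2e^{-y^2/(2L^2)}$ \citep[Theorems~3.20 and~5.6]{blm}.
\item Write $\mathsf M(Y)$ for the essential supremum of the density of $Y$. Independent vectors in $\R^d$ satisfy $\mathsf M(\sum_iY_i)^{-2/d}\ge e^{-1}\sum_i\mathsf M(Y_i)^{-2/d}$ \citep[Theorem~1]{bc}.
\item The two error probabilities of any test between laws with Kullback--Leibler divergence $K$ sum to at least $e^{-K}/2$ \citep[Lemma~2.6]{tsybakov}.
\end{itemize}
For models in $\M$, linear growth of the links and $\|\hat A^{(t)}\|_{\rm op}\le1$ give $\E|X^{(t)}|^2=O(n)$ for $t\le p$, by induction over the columns. Hence
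\begin{equation}\label{eq:moment}
\sum_i\E|U_{i,p+1}|^2=O(n).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:leaf}}
\begin{proof}
For a leaf $l$, only the $l$-th summand of $L_S$ involves $x_l$, which gives (i). In (ii), the summands involving $x_j$ are those of $j$ and its children. Among them only that of $l$ involves $x_l$. Thus $\partial_l\partial_j^2L_S=\partial_j^2f_l/\sigma_l^2$, and $\partial_j^2L_S(\cdot,u)$ is not constant. It takes different values at two dyadic points, and $H_j/y^2\to\partial_j^2L_S$ as $y\to0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dens}}
\begin{proof}
(i) Generate the $d(p+1)$ columns of $X^{(t-p)},\dots,X^{(t)}$ in temporal and topological order. The links are Lipschitz and $\|\hat A\|_{\rm op}\le1$, so each column is a $C$-Lipschitz function of the earlier columns and its own noise. Hence all these snapshots, and the array $(Z_{i,t})_i$, are $C$-Lipschitz in the noise. Row $i$ of $\hat A^{(t-s)}$ has norm $(v_i^{(t-s)})^{1/2}$, which gives the second claim.

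(ii) Given $\F_{t'-1}$, the rows of $X^{(t')}$ are independent with densities at most $C$. By the Bobkov--Chistyakov inequality, $\hat X_i^{(t')}$ has conditional density at most $C(v_i^{(t')})^{-d/2}$. Condition successively on the times $t-p,\dots,t-1$, and use the bound $C$ for $X_i^{(t)}$.

(iii) We use a change of measure followed by Jensen's inequality, a standard route to density lower bounds. The array $\mathbf X=(X^{(t-p)},\dots,X^{(t-1)})$ has density $\mathsf p(\mathbf x)\propto\exp\{-\frac12\sum_\iota z_\iota(\mathbf x)^2\}$. Here $\iota=(i',t',j)$, and $z_\iota(\mathbf x)$ is the standardized residual in \eqref{eq:model}.

Let $\mathbf e_s\in\R^n$ be the unit vector proportional to row $i$ of $\hat A^{(t-s)}$. Define an isometry $\Phi$ from $\R^{dp}$ into the space of arrays by $(\Phi y)^{(t-s)}=\mathbf e_sy_s^\top$. Then
\[
\xi:=\Phi^*\mathbf X=\big(\hat X_i^{(t-s)}/(v_i^{(t-s)})^{1/2}\big)_{s\in[p]}
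\]
has density $\mathsf g(y)=\int_{\ker\Phi^*}\mathsf p(\Phi y+\mathbf w)\,d\mathbf w$. By (i), $\E|\xi-\E\xi|^4\le C$. Gaussians maximize entropy for a given second moment, so $\E\log\mathsf g(\xi)\ge-C$.

Fix $y$ and put $\eta=y-\xi$. Tonelli's theorem gives $\mathsf g(y)=\E[\mathsf g(\xi)\,\mathsf p(\mathbf X+\Phi\eta)/\mathsf p(\mathbf X)]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log\mathsf g(y)\ge-C-\tfrac12\E\sum_\iota\big\{z_\iota(\mathbf X+\Phi\eta)^2-z_\iota^2\big\},\qquad z_\iota:=z_\iota(\mathbf X).
\end{equation}
The shift changes $Z_{i',t'}$ by $\Psi_{i',t'}\eta$ for a deterministic matrix $\Psi_{i',t'}$. Since $\Phi$ is an isometry and $\|\hat A\|_{\rm op}\le1$, we have $\sum_{i',t'}|\Psi_{i',t'}|^2\le dp(p+1)$. Put $\tau_\iota=|\Psi_{i',t'}|$, so that $\sum_\iota\tau_\iota^2\le C$.

The links have bounded first and second derivatives. So the increment of $z_\iota$ is at most $C\tau_\iota|\eta|$ in absolute value, and it is within $C\tau_\iota^2|\eta|^2$ of $\langle\mathbf a_\iota,\eta\rangle$, where
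\[
\mathbf a_\iota=\sigma_j^{-1}\Psi_{i',t'}^\top\big(e_j-\nabla f_j(Z_{i',t'})\big).
\]
Therefore the sum in \eqref{eq:jensen} is at most
\[
2\Big\langle\sum_\iota z_\iota\mathbf a_\iota,\eta\Big\rangle+C|\eta|^2\sum_\iota\tau_\iota^2(1+|z_\iota|).
\]
The vector $\mathbf a_\iota$ has norm at most $C\tau_\iota$ and depends only on noises generated before $z_\iota$. The terms $z_\iota\mathbf a_\iota$ are thus orthogonal, and $\E|\sum_\iota z_\iota\mathbf a_\iota|^2\le C$. By Cauchy--Schwarz and the fourth-moment bound, $\log\mathsf g(y)\ge-C(1+|y-\E\xi|^2)$. Rescaling $\xi$ to $U_{i,t}$ multiplies the density by $\prod_s(v_i^{(t-s)})^{-d/2}\ge1$, which proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:var}}
\begin{proof}
Given $\F_{t-p-1}$, the array without column $l$ of $X^{(t)}$ has a positive smooth density. For fixed $n$, its gradient and the second moment of its score are bounded uniformly in the past. Averaging over the past, the unconditional density $\mathsf p^{\setminus l}$ is positive and $C^1$. Its score is a conditional expectation of the conditional score, so it is square integrable.

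The full density is $\mathsf p^{\setminus l}$ times the Gaussian factors of column $l$. Differentiating its logarithm gives
\[
\mathsf s_{i,a}=\mathsf s_{i,a}^{\setminus l}+\sigma_l^{-1}\sum_{i'}\hat A_{i'i}^{(t-s)}z_{i',l}^{(t)}\,\partial_af_l(Z_{i',t}).
\]
Since $l$ is a leaf, the noises $z_{i',l}^{(t)}$ are independent of each other, of $\mathsf s_{i,a}^{\setminus l}$, and of all the derivatives shown. The terms are uncorrelated, and the identity follows. By Lemma~\ref{lem:dens}(iii), $Z_{i',t}$ has a positive density. As $\hat A_{ii}>0$, the right side of the identity vanishes exactly when $\partial_af_l\equiv0$.
\end{proof}

\subsection{Theoretical analysis of Algorithm~\ref{alg1}}

Throughout this subsection $N\to\infty$. Say that \emph{coverage} holds if, for every fixed $\rho$, w.h.p.\ all grid points of $[-\rho,\rho]^{dp}$ are rich.

\begin{lemma}\label{lem:span}
Take a model in $\M$, or one as in Proposition~\ref{prop:poly}.

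(a) Under coverage, SPAN returns $(W,P)$ w.h.p.

(b) Let Assumption~\ref{a2}(i) hold. Suppose that for each $\alpha>0$ some fixed compact set contains a rich point with probability at least $1-\alpha-o(1)$. Then SPAN returns $W$ and a topological order w.h.p.
\end{lemma}

\begin{proof}
Fix an ancestral $S$ and grid points $x,u$. Reveal the rows in order of time and then unit. Whether a record is among the first $M$ in the cell of $u$ is known before its row is revealed, and $X_{i,S}^{(t)}$ then has density $\mathsf q_S(\cdot\mid U_{i,t})$. Apply the Azuma--Hoeffding inequality to these at most $M$ records. Except with probability $2\exp(-2N^{1/10})$, either $u$ is not rich or $M_{x,u}/M$ is within $N^{-1/5}$ of the average conditional probability of the cell of $x$. There are only polynomially many choices of $(S,x,u)$.

On the cells in use, $\mathsf q_S\ge\exp(-R^C)=N^{-o(1)}$ and $|\nabla\mathsf q_S|\le R^C$. Also $h^{-|S|}\le CN^{-1/10}$. So w.h.p.\ $|e^{\hat L_S}-\mathsf q_S|\le CR^Ch$, and therefore
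\begin{equation}\label{eq:unif}
|\hat L_S(x,u)-L_S(x,u)|\le N^{-1/(20\bar d)}
\end{equation}
for all ancestral $S$, all grid points $x$ and all rich $u$. On this event, Lemma~\ref{lem:leaf}(i) shows that every leaf has statistic $o(1)$ in line~5, and that no false parent of a leaf is declared.

(a) By Assumption~\ref{a1}(ii), continuity and Lemma~\ref{lem:leaf}(ii), each non-leaf $j$ of $S$ has a fixed dyadic witness $(x,x',u,y)$ at which the two values of $H_j$ differ. Each parent $a$ of a leaf $l$ has two dyadic points, differing only in $a$, at which $G_l$ differs. These finitely many points eventually lie on the grid, and w.h.p.\ their $u$-components are rich. By \eqref{eq:unif}, SPAN selects a leaf and exactly its parents. Removing a leaf keeps $S$ ancestral, so induction applies.

(b) Now every $u$ has dyadic witnesses in $(x,x',y)$ for all non-leaves and all intra-snapshot parents. A witness for $u$ also works in a neighbourhood of $u$. On a compact set, finitely many witnesses therefore give gaps bounded below uniformly in $u$. One rich point in that set suffices for the induction in (a), restricted to $W$. Let $\alpha\downarrow0$.
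\end{proof}

\begin{lemma}\label{lem:cover}
For a model in $\M$, put $K_{i,t}=\sum_s(1+|c_{i,t,s}|^2)/v_i^{(t-s)}$. Suppose that for every $\eta>0$, w.h.p.\ at least $N/4$ records of $I$ have $K_{i,t}\le\eta\log N$. Then coverage holds.
\end{lemma}

\begin{proof}
Fix $\rho$ and a grid point in $[-\rho,\rho]^{dp}$. Let $\psi$ be the tent function of height one on the ball inscribed in its cell. It is $(2/h)$-Lipschitz and has integral $ch^{dp}$. Take $\eta$ small, depending on $\rho$. On the event in the hypothesis, Lemma~\ref{lem:dens}(iii) gives, for all such cells and large $N$,
\[
\sum_{(i,t)\in I}\E[\psi(U_{i,t})\mid\F_{t-p-1}]\ge ch^{dp}N^{1-C\eta}\ge2N^{3/4}.
\]
Let $Y_t$ be the sum of $\psi(U_{i,t})-\E[\psi(U_{i,t})\mid\F_{t-p-1}]$ over the $N_t$ records of $I$ at time $t$. Given $\F_{t-p-1}$, it is $C\sqrt{N_t}/h$-Lipschitz in the noise, by Lemma~\ref{lem:dens}(i). Hence $\E Y_t^2\le CN_t/h^2$.

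The variables $Y_t$ and $Y_{t'}$ are orthogonal when $t'\ge t+p$, so $\E(\sum_tY_t)^2\le CN/h^2$. The probability that $|\sum_tY_t|>N^{3/4}$ for some such cell is thus at most $Ch^{-dp-2}N^{-1/2}=o(1)$. Otherwise every such cell contains at least $N^{3/4}\ge M$ records.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Sufficiency in (a).} Since $\kappa\ge1$, the maximizer satisfies $\log N\ge\Lambda\to\infty$. With bounded links, every entry of $X^{(t-s)}$ has bounded mean given $\F_{t-p-1}$, so $|c_{i,t,s}|\le Cr_i^{(t-s)}$. All selected records therefore satisfy $K_{i,t}\le C\kappa_{(N)}=C\log N/\Lambda$. Apply Lemmas~\ref{lem:cover} and~\ref{lem:span}(a).

\emph{Necessity in (a).} Suppose that $\Lambda\le\Lambda_0$ along a subsequence. Then $\kappa_{(N)}\ge\frac12(1+\log N/\Lambda_0)$ for every $N$. Take zero initial snapshots, unit noise variances, and $f_j=0$ for $j>1$. For $B>0$, let $\chi\not\equiv0$ be smooth and supported in $[B,B+1]$. Compare the links
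\[
f_1=-B\qquad\text{and}\qquad f_1=-B+\prod_{s=1}^p\chi(u_{s,1}).
\]
Both models lie in $\M^{\rm b}$, and their graphs $P$ differ. Drive them by the same noise. The trajectories agree unless, in the first model, some record has $\hat X_{i,1}^{(t-s)}\ge B$ for all $s\in[p]$. In that model these $p$ variables are independent, with laws $\mathcal N(-Br_i^{(t-s)},v_i^{(t-s)})$. The Gaussian tail bound shows that the total variation distance is at most
\[
\sum_{(i,t)}\exp\Big\{-\frac{B^2}2\sum_s\frac{(1+r_i^{(t-s)})^2}{v_i^{(t-s)}}\Big\}
\le\sum_{(i,t)}e^{-B^2\kappa_{i,t}/2}
\le e^{-B^2/4}\sum_{N\ge1}N^{-B^2/(4\Lambda_0)}.
\]
This is below $\alpha$ for a large fixed $B$. The error probabilities of any estimator under the two models then sum to at least $1-\alpha$.

\emph{Part (b).} By \eqref{eq:moment} and Jensen's inequality, $\sum_{i,s}\E|c_{i,p+1,s}|^2=O(n)$. With probability at least $1-\alpha$, at most $n/4$ units have $\sum_s|c_{i,p+1,s}|^2>C/\alpha$. At least $n/4$ units then have $K_{i,p+1}\le(p+C/\alpha)/\bar v=o(\log n)$. As $\alpha$ is arbitrary, Lemmas~\ref{lem:cover} and~\ref{lem:span}(a) apply.
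\end{proof}

\subsection{Theoretical analysis of Algorithm~\ref{alg2}}

The key step is an empirical relative of the Markov and Remez inequalities: at most data points, a piecewise polynomial controls its own derivatives. Consider one group and drop the index $b$. For $g\in\mathcal P$ on $\R^{\bar d}$, let $\|g\|_\zeta$ be the Euclidean norm of the vector $\mathbf j(\zeta)=(\ell^{|\boldsymbol\alpha|}\partial^{\boldsymbol\alpha}g(\zeta))_{|\boldsymbol\alpha|\le m}$, indexed by multi-indices of order at most $m$.

\begin{lemma}\label{lem:markov}
Fix a model in $\M$ and $\rho,\eta>0$. There is $\delta>0$ such that the following holds with probability $1-o(1)$ as $N\to\infty$, uniformly over networks and groups with $\underline v\ge N^{-\beta}$. For every $g\in\mathcal P$, at most $\eta N$ units of the group satisfy both $Z_i\in[-\rho,\rho]^{\bar d}$ and $|g(Z_i)|<\delta\|g\|_{Z_i}$.
\end{lemma}

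\begin{proof}
Condition on $\F_0$, and note that $N^{-\beta/2}\le\ell\le h$. For a cell $\mathcal C$ meeting $[-\rho,\rho]^{\bar d}$ and a nonzero polynomial $g$ of degree at most $m$, set
\[
\psi_{\mathcal C,g}(\zeta)=\Big(1-\frac{\operatorname{dist}(\zeta,\mathcal C)}{\ell}\Big)_+\min\Big\{1,\Big(2-\frac{|g(\zeta)|}{\delta\|g\|_\zeta}\Big)_+\Big\}.
\]
For a piecewise polynomial with pieces $g_{\mathcal C}$, the number of units in question is at most $\sum_{\mathcal C}\sum_i\psi_{\mathcal C,g_{\mathcal C}}(Z_i)$, where zero pieces are omitted.

\emph{Expectation.} On a cube of side $\ell$, the set $\{|g(\zeta)|\le2\delta\|g\|_\zeta\}$ has relative volume at most $\omega(\delta)$, where $\omega(\delta)\to0$ as $\delta\to0$, uniformly in the polynomial $g\ne0$. To see this, rescale to the unit cube and normalize the coefficient vector of $g$. Then $\|g\|_\zeta\le C$ on the cube. The claim follows because the sphere of coefficients is compact and the zero set of a nonzero polynomial is null.

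Tile space by cubes of side $\ell$. Each tile lies within distance $\ell$ of at most $C$ cells. For $B\ge1$, consider the box centred at $\E Z_i$ with half-side $B$ in the current coordinates and $B(v_i^{(p+1-s)})^{1/2}$ in those of lag $s$. By Lemma~\ref{lem:dens}(i), it contains $Z_i$ except with probability $C/B^2$. All its half-sides are at least $\ell$, so the tiles meeting it have total volume at most $CB^{\bar d}\prod_s(v_i^{(p+1-s)})^{d/2}$. Lemma~\ref{lem:dens}(ii) now gives, for any fixed choice of pieces,
\[
\E\sum_{\mathcal C}\psi_{\mathcal C,g_{\mathcal C}}(Z_i)\le C\big(B^{-2}+B^{\bar d}\omega(\delta)\big).
\]
Choose $B$ and then $\delta$ to make this at most $\eta/2$.

\emph{Uniform concentration.} For a polynomial, each partial derivative of $\mathbf j$ has norm at most $|\mathbf j|/\ell$. Hence $\mathbf j/|\mathbf j|$ and $\psi_{\mathcal C,g}$ are $(C/\ell)$-Lipschitz. By Lemma~\ref{lem:dens}(i), the sum $\sum_i\psi_{\mathcal C,g}(Z_i)$ deviates from its mean by more than $\sqrt N\log N/\ell$ with probability at most $2\exp(-c\log^2N)$.

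The function $\psi_{\mathcal C,g}$ is unchanged by scaling $g$, so we may restrict to unit coefficient vectors. On $[-\rho-2,\rho+2]^{\bar d}$ these satisfy $\|g\|_\zeta\ge c\ell^m$. Thus $\psi_{\mathcal C,g}(\zeta)$ is $C\ell^{-m}$-Lipschitz in the coefficients. A net of mesh $\ell^m/N$ has $N^{O(1)}$ points and approximates every sum, and its mean, within $C$. A union bound shows that, with probability $1-o(1)$, the deviation is at most $C\sqrt N\log N/\ell$ for all $\mathcal C$ and $g$. Summed over the $O(h^{-\bar d})$ cells, this is at most
\[
CN^{\epsilon\bar d+(1+\beta)/2}\log N\le CN^{1-(1-\beta)/4}\log N=o(N).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:spank}
Take a model in $\M_k$. Suppose that the input order is topological w.h.p., and that, uniformly in $b$,
\begin{equation}\label{eq:groups}
N_b\to\infty,\quad \sum_b\frac1{N_b}\le1,\quad \underline v_b\ge N_b^{-\beta},\quad\sum_{i\in I_b}\E|U_i|^2\le CN_b,\quad\sum_bN_b\underline v_b^k\to\infty .
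\end{equation}
Then SPAN-$k$ returns $P$ w.h.p.
\end{lemma}

\begin{proof}
There are finitely many topological orders, so we may fix one, together with $l$ and $a$. Either $\gamma=\sum_bN_b\underline v_b^k$, or $\ell_b=h_b$ for some $b$, in which case $\gamma\ge N_b^{1/2}$. Hence $\gamma\to\infty$ and $\lambda\to\infty$.

\emph{Step 1: what the statistic estimates.} Let $g_b\in\mathcal P_b$ be a Taylor polynomial of $f_l$ on each cell. Then $|f_l-g_b|\le Ch_b^m\le C/N_b$. Since $m\ge k$, also $|\partial_a^\nu(f_l-g_b)|\le Ch_b\le Ce^{-\epsilon\lambda}$. If $|w|\le\lambda^{-2}$, then \eqref{eq:stein}, Cauchy--Schwarz and $\sum_b1/N_b\le1$ give
\[
\sum_iw_iX_{i,l}^{(p+1)}=\sum_i\pi_i\partial_a^\nu f_l(V_i)+\sigma_l\sum_iw_iz_{i,l}^{(p+1)}+O(\lambda^{-2}).
\]
The weights are functions of $(V_i)_i$, which is independent of the noises shown. The noise term thus exceeds $1/(2\lambda)$ in absolute value with probability at most $2e^{-c\lambda^2}$. There are $O(\lambda^{2\bar d})$ programs. So w.h.p.\ every statistic with $|w|\le\lambda^{-2}$ is within $1/\lambda$ of $\sum_i\pi_i\partial_a^\nu f_l(V_i)$. In particular, no false edge is declared.

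\emph{Step 2: a well-populated cube.} Let $a$ be a parent and fix $\alpha>0$. By \eqref{eq:groups}, there is an integer $\rho$ such that, for each $b$, with probability at least $1-\alpha$, half of $I_b$ has $U_i\in[-\rho,\rho)^{dp}$.

By Assumption~\ref{a2}(ii) and compactness, this window can be partitioned into finitely many dyadic cubes $Q_u$ of side at most one with the following property. For each $Q_u$ there are $\nu\in[k]$ and a dyadic cube $Q_x\subset\R^d$ of the same side such that $\partial_a^\nu f_l$ has constant sign and absolute value at least $c$ on $Q_x\times Q_u$. Let $\mathcal Q$ be this fixed finite family of product cubes.

On the event above, some $Q_u$ contains at least $N_b/(2|\mathcal Q|)$ of the $U_i$, $i\in I_b$. Given $\F_p$, the corresponding rows $X_i^{(p+1)}$ fall in $Q_x$ independently, each with probability at least $c$. So there is a fixed $\eta>0$ such that, with probability at least $1-\alpha-o(1)$, some cube of $\mathcal Q$ contains $2\eta N_b$ of the $Z_i$, $i\in I_b$.

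Call $b$ \emph{good} if this happens and the conclusion of Lemma~\ref{lem:markov} holds for $I_b$, with this $\eta$ and a window containing all cubes of $\mathcal Q$. For large $n$, each $b$ is good with probability at least $1-2\alpha$. Give $b$ the weight $N_b\ell_b^{2k}$. By Markov's inequality, with probability at least $1-4\alpha$ the good groups have total weight at least $\gamma/2$. Then a single cube of $\mathcal Q$ serves good groups of total weight at least $\gamma/(2|\mathcal Q|)$. Let $\nu$ be its derivative order and $Q$ its projection on the coordinates of $V_i$. The pair $(\nu,Q)$ is examined for large $n$.

\emph{Step 3: short weights exist.} For $g=(g_b)_b$ with $g_b\in\mathcal P_b$, write $g(V)$ for the vector $(g_b(V_i))_{b,\,i\in J_b}$, and define $\partial_a^\nu g(V)$ likewise. Suppose that all entries of $\partial_a^\nu g(V)$ are at least one. Regard $g_b$ as a function on $\R^{\bar d}$. Each group served in Step~2 has at least $\eta N_b$ units in $J_b$ with $|g_b(V_i)|\ge\delta\ell_b^\nu\ge\delta\ell_b^k$. Hence
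\begin{equation}\label{eq:primal}
|g(V)|^2\ge\Xi^2:=\frac{\eta\delta^2\gamma}{2|\mathcal Q|}.
\end{equation}
Only the cells meeting $Q$ matter, so $g$ ranges over a finite-dimensional space. In its dual, consider the compact convex sets
\[
\{g\mapsto\langle w,g(V)\rangle:|w|\le1/\Xi\},\qquad\{g\mapsto\langle\pi,\partial_a^\nu g(V)\rangle:\pi\text{ a probability vector}\}.
\]
If they were disjoint, strict separation would give a $g$ for which every entry of $\partial_a^\nu g(V)$ exceeds $|g(V)|/\Xi$. Scaling the least entry to one would contradict \eqref{eq:primal}. So \eqref{eq:stein} has a solution with $|w|\le1/\Xi=O(\gamma^{-1/2})$, which is eventually below $\lambda^{-2}$.

Since $f_l$ depends only on the coordinates of $V_i$, we have $|\sum_i\pi_i\partial_a^\nu f_l(V_i)|\ge c$. By Step~1, the edge is declared with probability at least $1-4\alpha-o(1)$. Let $\alpha\downarrow0$.
\end{proof}

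\subsection{Proof of Theorem~\ref{thm:k}}\label{app:k}
\begin{proof}
\emph{Part (a).} By \eqref{eq:moment}, with probability at least $1-\alpha$ half of the $U_i$ lie in a fixed cube. That cube meets $O(n^{1/10})$ cells of SPAN, so one of them is rich. Apply Lemma~\ref{lem:span}(b).

\emph{Part (b).} Increase $\beta$ to $1/2$ if necessary. Use one group, consisting of the $\lceil n/2\rceil$ units that define $\bar v$. Conditions \eqref{eq:groups} follow from \eqref{eq:moment} and the hypotheses, so (a) and Lemma~\ref{lem:spank} apply.

\emph{Sufficiency in (c).} Write $\Gamma=\Gamma_k(\rho)$ and take $\beta=2/3$. For $b\ge1$ let $I_b=\{i:r_i\le\rho,\ 2^{-b}<v_i\le2^{1-b}\}$. Keep the groups with $N_b\ge\max\{2^{3b/2},\Gamma^{1/2}\}$. They satisfy the first three conditions of \eqref{eq:groups}. Bounded links give $\E|U_i|^2\le C(r_i^2+v_i)$, which yields the fourth. Since $k\ge2$, the discarded groups contribute at most
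\[
\sum_b2^{k(1-b)}\big(2^{3b/2}+\Gamma^{1/2}\big)=O(1+\Gamma^{1/2})
\]
to $\Gamma$. The kept groups therefore have $\sum_bN_b\underline v_b^k\ge2^{-k}(\Gamma-O(1+\Gamma^{1/2}))\to\infty$. Apply (a) and Lemma~\ref{lem:spank}.

\emph{Necessity in (c).} We first show that every network satisfies
\begin{equation}\label{eq:hubs}
\sum_{i:\,r_i>2}e^{-r_i^2/v_i}\le C\,\Gamma_k(2).
\end{equation}
Let $r_i>2$. As $\hat A_{ii'}\le D_i^{-1/2}$, we have $v_i\le r_iD_i^{-1/2}$, and so $r_i^2/v_i\ge\sqrt{D_i}$. Also $r_i^2\le D_i/\min_{i'}D_{i'}$, where the minimum is over $i$ and its neighbours. Thus some neighbour has $D_{i'}<D_i/4$. Repeat this step until reaching a unit $o$ with $r_o\le2$.

If $D_i=\Delta$, this path has at most $\log\Delta$ steps and visits only units with $D\le\Delta$. So at most $\Delta^{1+\log\Delta}$ units with $D_i=\Delta$ lead to a given $o$. The left side of \eqref{eq:hubs} is therefore at most
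\[
\sum_{o:\,r_o\le2}\ \sum_{\Delta\ge D_o}\Delta^{1+\log\Delta}e^{-\sqrt\Delta}\le C\sum_{o:\,r_o\le2}D_o^{-2k}\le C\,\Gamma_k(2).
\]

Along the given subsequence, let $\Gamma_k(j)\le B_j$ for integers $j\ge1$, where $B_j\ge1$. Choose a positive smooth function $\phi$ with bounded derivatives such that
\[
k\phi(y)+|\phi'(y)|\le\frac1{2(1+y^2)}\ \text{ for all }y,\qquad \phi(y)^2\le\frac{2^{-j}}{B_{j+1}}\ \text{ for }y\ge j\ge0 .
\]
A sum of the integer translates of a nonnegative bump function that is positive on $[0,1]$, with small enough positive coefficients, has these properties.

Take zero initial snapshots, unit noise variances, $f_1=f_2=3$, and $f_j=0$ for $j>3$. Writing $u',u''$ for the lag-one aggregates of features 1 and 2, compare
\[
f_3=\arctan u''\qquad\text{and}\qquad f_3=\arctan u''+\phi(u'')\tanh^k(u'-u'').
\]
In both models $\partial_{u''}f_3>0$. In the second, $\partial_{u'}f_3\ne0$ when $u'\ne u''$, and $\partial_{u'}^kf_3\ne0$ when $u'=u''$. Both models thus lie in $\M_k^{\rm b}$, and their graphs differ.

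At time $1$ the two links agree. At later times, the aggregates $U_i',U_i''$ of unit $i$ are independent $\mathcal N(3r_i,v_i)$ variables, and $\mathbb P(U_i''<r_i)\le e^{-2r_i^2/v_i}$. By the chain rule and Cauchy--Schwarz, the Kullback--Leibler divergence is
\begin{align*}
\frac{T-1}2\sum_i\E\big[\phi(U_i'')^2\tanh^{2k}(U_i'-U_i'')\big]
&\le C\sum_iv_i^k\big(\E\phi(U_i'')^4\big)^{1/2}\\
&\le C\sum_iv_i^k\Big(\frac{2^{-\lfloor r_i\rfloor}}{B_{\lfloor r_i\rfloor+1}}+e^{-r_i^2/v_i}\Big)\le C(2+B_2).
\end{align*}
The last step groups the units by $\lfloor r_i\rfloor$ and uses \eqref{eq:hubs}. A bounded divergence rules out consistency under both models.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}
\begin{proof}
By Lemma~\ref{lem:span}(a), it suffices to prove coverage. At least $n/2$ units have $D_i:=D_i^{(1)}\le\Delta$, for an integer $\Delta=o((\log n)^{1/(2\theta)})$. Greedy colouring splits them into $\Delta$ sets of pairwise non-adjacent units. The sets of size at least $n/(4\Delta)$ cover at least $n/4$ units.

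Put $Y_i=U_{i,2}-X_i^{(1)}/D_i$. The moment assumptions give $\sum_i\E(|Y_i|^2+|U_{i,1}|^2)=O(n)$. So one of these large sets, $J$, has $\sum_{i\in J}\E(|Y_i|^2+|U_{i,1}|^2)\le C|J|$.

Condition on $\F_0$ and the rows of $X^{(1)}$ outside $J$. This fixes $Y_i$ for $i\in J$. The corresponding $U_{i,2}$ are independent, with densities $u\mapsto D_i^d\,\mathsf q_{[d]}(D_i(u-Y_i)\mid U_{i,1})$. With probability at least $1-\alpha$, half of $J$ has $|Y_i|^2+|U_{i,1}|^2\le C/\alpha$. On any fixed cube their densities are at least $\exp(-C_\alpha\Delta^{2\theta})=n^{-o(1)}$. The number of units of $J$ in each cell there has mean at least $n^{9/10-o(1)}$ and variance at most $n$. Chebyshev's inequality and a union bound over $O(n^{1/10})$ cells make all these cells rich with probability $1-\alpha-o(1)$. Let $\alpha\downarrow0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
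With at most $E_n$ edges per snapshot, at least half of the units have $\sum_{t\in[p]}D_i^{(t)}\le2p(1+2E_n/n)$. Hence $\bar v\ge c(1+E_n/n)^{-2}$. Sufficiency of the edge conditions follows from Theorems~\ref{thm:main}(b) and~\ref{thm:k}(b).

For necessity, let $\omega_n=\sqrt{\log n}$ in the first row and $\omega_n=n^{1/(2k)}$ in the second. If $E_n$ is not $o(n\omega_n)$, then along a subsequence the budget allows the complete bipartite graph with $\mu=\lfloor c\omega_n\rfloor$ hubs. Use it at all times. For large $n$, a non-hub has $v_i\le\mu^{-2}+2/n$, while a hub has $v_i\le1/(\mu+1)$ and $r_i^2/v_i\ge n/4$. In the first row every record has $\kappa\ge c\log n$, so $\Lambda=O(1)$. In the second,
\[
\sum_iv_i^k\le n(\mu^{-2}+2/n)^k+\mu^{1-k}=O(1).
\]
Theorems~\ref{thm:main}(a) and~\ref{thm:k}(c) show that the bounded classes are not recoverable, and so neither are the larger classes.

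With comparable degrees, $v_i=\Theta(1/\Delta_n)$ and $r_i=\Theta(1)$. Thus $\Lambda$ and $\bar v\log n$ are both $\Theta(\log n/\Delta_n)$, while $n\bar v^k$ and $\sum_iv_i^k$ are both $\Theta(n/\Delta_n^k)$. The same four statements give the last column.
\end{proof}

\end{document}
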